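# ASYMPTOTIC EQUIVALENCE WITHOUT A HUNGARIAN CONSTRUCTION

Claude

*Autonomous unpublished manuscript*

Nussbaum (1996) proved the asymptotic equivalence of density estimation and Gaussian white noise by coupling likelihood processes, which produces nearby versions of the two experiments on one sample space. We ask whether such versions exist whenever the two models are equivalent. The answer is no. For every Hölder exponent $\alpha<\frac12$ we construct a fixed set of densities, bounded away from zero, on which Le Cam's distance tends to zero while the distance between any two versions tends to its largest possible value. Under explicit priors the two models then have asymptotically singular posterior distributions, however the data are coupled, and no equivalence mapping is invertible. This cannot happen for $\alpha>\frac12$. We also determine when a coupling is forced. Over a Hölder ball, every experiment within Le Cam distance $o(n^{-1/(4\alpha+2)})$ of white noise can be coupled to it, and this rate is exact.

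*AMS subject classifications.* Primary 62B15; secondary 62G07, 62G20.

*Key words and phrases.* Deficiency distance, likelihood process, coupling, posterior distribution, insufficiency, minimax risk.

## 1. Introduction and main results

Two experiments are close in Le Cam's sense if each can imitate the other by a randomization. Closeness is often established by proving an apparently stronger property: the experiments can be realized on one sample space with nearly equal distributions. Nussbaum (1996, Proposition 2.2) took this principle from Le Cam and Yang (1990) and combined it with the Hungarian construction. The invertible randomized mappings by which Brown, Carter, Low and Zhang (2004) pass from a Poisson process to white noise establish the same property. We ask whether the property is really stronger, in the very problem for which these methods were devised.

Let $\Sigma_{\alpha,M,\varepsilon}$ be the set of densities on $[0,1]$ with $f\ge\varepsilon$ and $|f(x)-f(y)|\le M|x-y|^\alpha$. Here $0<\alpha\le1$, $M>0$ and $0<\varepsilon<1$. For a set of densities $\Sigma$, let $\mathbb E_n$ and $\mathbb G_n$ be the experiments with parameter $f\in\Sigma$ and respective observations

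$$X_1,\dots,X_n\quad\text{i.i.d. with density }f,$$

$$dy(t)=f^{1/2}(t)\,dt+\tfrac12n^{-1/2}\,dW(t),\qquad t\in[0,1].$$

Write $\|\cdot\|$ for the total variation norm, so that singular laws are at distance 2. The experiments to be compared are always dominated and have Polish sample spaces. For $\mathbb E=(P_\vartheta)$ and $\mathbb F=(Q_\vartheta)$, the deficiency $\delta(\mathbb E,\mathbb F)$ is then the infimum of $\sup_\vartheta\|KP_\vartheta-Q_\vartheta\|$ over Markov kernels $K$, and $\Delta$ is the larger of the two deficiencies. A *version* of $\mathbb E$ is an equivalent experiment on an arbitrary sample space. Define the *coupling distance*

$$\Gamma(\mathbb E,\mathbb F)=\inf\,\sup_\vartheta\|P^*_\vartheta-Q^*_\vartheta\|,$$

where the infimum is over versions $(P_\vartheta^*)$ of $\mathbb E$ and $(Q_\vartheta^*)$ of $\mathbb F$ on a common measurable space. Then $\Delta\le\Gamma\le2$. Every bound obtained by coupling likelihood processes, under any dominating measures, is a bound for $\Gamma$.

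**THEOREM 1.1.** *Let $\alpha<\frac12$. There is a set $\Sigma\subset\Sigma_{\alpha,M,\varepsilon}$, not depending on $n$, for which*

$$\Delta(\mathbb E_n,\mathbb G_n)\to0\qquad\text{and}\qquad\Gamma(\mathbb E_n,\mathbb G_n)\to2.$$

On this set the conclusion of Nussbaum's theorem holds, but no coupling of likelihood processes can prove it. The gap has a statistical meaning.

**COROLLARY 1.2.** *There are finitely supported priors $\pi_n$ on this $\Sigma$ with the following properties.*

(i) *Put the data of $\mathbb E_n$ and $\mathbb G_n$ on one probability space in any way, each with its marginal law under $\pi_n$. The distance between the two posterior distributions tends to 2 in probability.*

(ii) *Let $K_n$ be any kernels that carry one of the two experiments to the other with error tending to zero uniformly over $\Sigma$. Let $X$ be the input of $K_n$ and $Y$ its output. Under $\pi_n$, the loss of Shannon information $I(f;X)-I(f;Y)$ tends to infinity, and the probability of recovering $X$ from $Y$ by any rule tends to zero.*

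For $\alpha>\frac12$, Nussbaum's proof gives $\Gamma(\mathbb E_n,\mathbb G_n)\to0$ on the whole Hölder ball (Remark 2.2). On the other hand, a gap between $\Delta$ and $\Gamma$ occurs under every concave modulus of continuity of larger order than $t^{1/2}$ (Remark 2.6). We do not know whether it can occur at $\alpha=\frac12$ exactly.

The second result says how small $\Delta$ must be to force a coupling. The answer is governed by the minimax risk in $\mathbb G_n$,

$$r_n^2=\inf_{\hat g}\sup_{f\in\Sigma}E_f\|\hat g-f^{1/2}\|_2^2 .$$

**THEOREM 1.3.** *For every set of densities $\Sigma$ and every experiment $\mathbb F$ indexed by $\Sigma$,*

$$\Gamma(\mathbb G_n,\mathbb F)\le50\,\big\{(1+2n^{1/2}r_n)\,\Delta(\mathbb G_n,\mathbb F)\big\}^{1/2}.\tag{1}$$

*If $\Sigma=\Sigma_{\alpha,M,\varepsilon}$ with $0<\alpha\le1$, then, uniformly in $n\ge1$ and $0<d\le2$,*

$$\sup\{\Gamma(\mathbb G_n,\mathbb F):\Delta(\mathbb G_n,\mathbb F)\le d\}\asymp\min\big\{1,\,(d\,n^{1/(4\alpha+2)})^{1/2}\big\}.\tag{2}$$

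When $r_n=O(n^{-1/2})$, every white noise approximation therefore comes from a coupling. Over a Hölder ball this fails for every $\alpha\in(0,1]$.

For a fixed finite parameter set, it is classical that $\Delta$-convergence amounts to weak convergence of the standard measures of Blackwell (1953); see Le Cam and Yang (1990). A coupling then follows. The closest earlier notion to $\Gamma$ is the *insufficiency* of Le Cam (1974), which measures how far a family must be perturbed to make a given sub-$\sigma$-field sufficient. Le Cam related it to the deficiency and bounded it for additional observations; compare the deficiency rates of Mammen (1986). A large insufficiency rules out one particular embedding of the two experiments, whereas Theorem 1.1 rules out all embeddings.

In density estimation, equivalence fails on the full ball when $\alpha\le\frac12$ [Brown and Zhang (1998)]. Positive results beyond Nussbaum's are due to Brown, Carter, Low and Zhang (2004) and Ray and Schmidt-Hieber (2018), and their Gaussian step uses invertible quantile couplings. We know of no earlier separation of $\Delta$ from $\Gamma$ for these models, and of no converse bound in terms of the minimax risk.

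The idea of our construction is to make certain log-likelihood ratios of the sample lie on a lattice. Passing to a version preserves the lattice, whereas a randomization may smooth it away. For symmetric sums, smoothing costs much less than moving the lattice distribution onto a Gaussian one. This is related to the familiar gap between Zolotarev and Kantorovich distances in the central limit theorem [see Rio (2009)]. We use many resolution levels at once. The costs of coupling accumulate over the levels, while the costs of smoothing decay geometrically.

Sections 2 and 3 derive the main results from several auxiliary statements, whose proofs follow in Sections 4–7. The letters $c$ and $C$ denote positive constants that may change from line to line. For $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ we use $H^2\le\|P-Q\|\le2H$ and the subadditivity of $H^2$ over countable products. The standard normal density and distribution function are $\varphi$ and $\Phi$.

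## 2. Equivalence without coupling

We first express $\Gamma$ through posterior distributions. Let $\pi$ be a finitely supported prior and $P_\pi=\sum\pi(\vartheta)P_\vartheta$. The posterior in $\mathbb E$ is the probability vector

$$p_x(\vartheta)=\pi(\vartheta)\,\frac{dP_\vartheta}{dP_\pi}(x).$$

Its law under $P_\pi$ is the same for all versions of $\mathbb E$ [Blackwell (1953)]. Define $q_y$ likewise in $\mathbb F$, and put

$$\mathcal W_\pi(\mathbb E,\mathbb F)=\inf E\|p_X-q_Y\|,\qquad \mathcal W=\sup_\pi \mathcal W_\pi .$$

The infimum is over joint laws of $(X,Y)$ with marginals $P_\pi$ and $Q_\pi$. By disintegration, every coupling of the two posterior laws arises from such a joint law. Thus $\mathcal W_\pi$ is their Kantorovich distance and satisfies the triangle inequality.

**PROPOSITION 2.1.** *We have*

$$\max\{\mathcal W/3,\ 2-2(2-\mathcal W)^{1/2}\}\le\Gamma\le \mathcal W.\tag{3}$$

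*Moreover, there are kernels $K$ and $L$, in opposite directions between the two sample spaces, such that*

$$\sup_\vartheta\|P_\vartheta(dx)K(x,dy)-Q_\vartheta(dy)L(y,dx)\|\le \mathcal W.\tag{4}$$

**REMARK 2.2.** By (3), the relation $\Gamma\to0$ is transitive. It also survives the globalization in Lemma 9.3 of Nussbaum (1996). To see this, retain the pilot sample and apply the kernels (4) belonging to the neighborhood selected by the finite-valued pilot estimator. The resulting joint laws differ by at most the largest local value of $\mathcal W$, plus twice the probability that the neighborhood misses the parameter.

Each of Nussbaum's other steps is either an exact equivalence or a Hellinger bound between versions on one space. His proof therefore gives $\Gamma(\mathbb E_n,\mathbb G_n)\to0$ for $\alpha>\frac12$.

Our parameter sets will be cubes of Assouad type. Take finitely or countably many disjoint intervals $D_k\subset[0,1]$, called cells, with lengths $\ell_k$. Choose numbers $0<a_k\le\frac12$ and $0<w_k\le1$. Let $\psi_k$ vanish outside $D_k$ and be odd about its midpoint. On the left half $[x_0,x_1]$ of $D_k$ set

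$$\psi_k(x)=\min\Big\{1,\ \frac{4(x-x_0)}{w_k\ell_k},\ \frac{4(x_1-x)}{w_k\ell_k}\Big\}.$$

Thus $\psi_k=\pm1$ on $D_k$ except on four *ramps* of total length $w_k\ell_k$, and $\ell_k/3\le\int\psi_k^2\le\ell_k$. The *cube* consists of the densities

$$f_s=1+\sum_ks_ka_k\psi_k,\qquad s_k\in\{-1,1\}.$$

Two points lie in at most two cells, so

$$|f_s(x)-f_s(y)|\le8\sup_k\,a_k\min\Big\{1,\frac{|x-y|}{w_k\ell_k}\Big\}.\tag{5}$$

In particular, the Hölder constant of order $\alpha$ is at most $8\sup_ka_k(w_k\ell_k)^{-\alpha}$.

Put $\lambda_k=n\ell_k$. Let $\mathbb P_n$ be the experiment of observing a Poisson process with intensity $nf$.

**PROPOSITION 2.3.** *There is an absolute constant $C$ such that, on every cube,*

$$\Delta^2(\mathbb P_n,\mathbb G_n)\le C\sum_ka_k^2\min\{\lambda_k,\lambda_k^{-1/2}\}.\tag{6}$$

We return to a fixed sample size by Theorem 1 and display (3.1) of Ray and Schmidt-Hieber (2018). For any $\alpha\in(0,1]$, uniformly over parameter sets contained in $\Sigma_{\alpha,M,\varepsilon}$, they give

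$$\Delta^2(\mathbb E_n,\mathbb P_n)=O(n^{-\alpha/(\alpha+1)}\log^2n).\tag{7}$$

The obstruction to coupling involves the sum in (6) without the factor $\lambda_k^{-1/2}$.

**PROPOSITION 2.4.** *Consider cubes that may depend on $n$, and finite sets $I_n$ of indices such that*

$$1\le\lambda_k\le a_k^{-2}\ \ (k\in I_n),\qquad\max_{k\in I_n}\lambda_kw_k\to0,\qquad\sum_{k\in I_n}a_k^2\to\infty.\tag{8}$$

*Let $\pi_n$ make the signs $s_k$, $k\in I_n$, independent and uniform, with all other signs equal to 1. Then $\mathcal W_{\pi_n}(\mathbb E_n,\mathbb G_n)\to2$.*

**PROOF OF THEOREM 1.1.** For each level $j\ge1$, divide $[1/(j+1),1/j)$ into $2^j$ equal cells. Their parameters are

$$\ell_{(j)}=\frac{2^{-j}}{j(j+1)},\qquad a_{(j)}=c_0\,2^{-j/2}j^{-1/4},\qquad w_{(j)}=2^{-j^{3/4}}.$$

Let $\Sigma$ be the resulting cube. Since $\alpha<\frac12$, the sequence $a_{(j)}(w_{(j)}\ell_{(j)})^{-\alpha}$ is bounded. By (5), $\Sigma\subset\Sigma_{\alpha,M,\varepsilon}$ when $c_0$ is small enough.

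The ratios $\lambda_{(j)}/\lambda_{(j+1)}=2(j+2)/j$ lie in $[2,6]$. Let $J$ be the last level with $\lambda_{(J)}\ge1$, so that $J\sim\log_2n$. The sum in (6) is at most

$$C\sum_{j\ge1}j^{-1/2}2^{-|j-J|/2}\le CJ^{-1/2}.$$

Together with (7), this gives $\Delta(\mathbb E_n,\mathbb G_n)=O((\log n)^{-1/4})$.

Let $I_n$ consist of all cells at levels $J-J^{2/3}\le j\le J$. For these cells and large $n$,

$$1\le\lambda_k\le6^{J^{2/3}+1},\qquad w_k\le2^{-(J/2)^{3/4}},\qquad a_k^2\le2^{-J/2}.$$

Also $\sum_{I_n}a_k^2\ge c_0^2J^{1/6}$. Hence (8) holds. Proposition 2.4 and (3) give $\Gamma(\mathbb E_n,\mathbb G_n)\to2$. □

**PROOF OF COROLLARY 1.2.** Take the priors of Proposition 2.4. Part (i) restates its conclusion.

For (ii), let $p=p_X$ and let $q=E(p\mid Y)$ be the posterior given $Y$. By (3), the experiment generated by $Y$ is at $\mathcal W$-distance $o(1)$ from the target experiment. The triangle inequality therefore gives $E\|p-q\|\to2$. Equivalently, the overlap $O=\sum_f\min\{p(f),q(f)\}$ satisfies $EO\to0$.

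Since $\sum\sqrt{pq}\le(2O)^{1/2}$, Jensen's inequality yields

$$I(f;X)-I(f;Y)=E\sum p\log\frac pq\ \ge\ -E\log(2O)\ \ge\ -\log(2EO)\to\infty.$$

Finally, let $X'$ be drawn from $Y$ by any kernel, and put $\beta=P(X=X'\mid Y,X')$. Then $q=E(p_X\mid Y,X')\ge\beta p_{X'}$, so $O\ge\beta$ on $\{X=X'\}$. Hence $P(X=X')^2\le E\beta^2\le EO\to0$. □

**REMARK 2.5.** If the cube may depend on $n$, the same gap occurs with $\Delta$ decreasing as a power of $n$. Choose $\max(\alpha,\frac14)<\gamma<\frac12$. Divide $[0,1]$ into $\lceil n^{2\gamma}\log n\rceil$ equal cells, with $a_k=n^{-\gamma}$ and $w_k\ell_k=(n\log n)^{-1}$. For large $n$ this cube lies in $\Sigma_{\alpha,M,\varepsilon}$, and within Nussbaum's radius $n^{-1/4}/\log n$ of the uniform density. Condition (8) holds, and the sum in (6) is $O(n^{\gamma-1/2}\log^{3/2}n)$.

**REMARK 2.6.** Let $\omega$ be a concave modulus of continuity with $\omega(t)/t^{1/2}\to\infty$ as $t\to0$. There is a fixed cube with modulus $\omega$ on which $\Delta(\mathbb E_n,\mathbb G_n)\to0$ and $\limsup\Gamma(\mathbb E_n,\mathbb G_n)=2$.

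We may assume $\omega(t)\le t^{1/4}$, so that (7) applies. For $i\ge1$, divide the block $[2^{-i},2^{1-i})$ into $i^2$ equal parts. Cut the $j$th part into $N_i2^j$ equal cells, with

$$a^2=(iN_i2^j)^{-1},\qquad w=2^{-i^2}/i .$$

The ratio $a^2/(w\ell)$ depends only on $i$. We can therefore choose the integers $N_i\ge2^{i^2}$ successively so large that $8a\le\omega(w\ell)$ and the cell lengths at least halve from each part to the next, across blocks as well. By (5) and concavity, the cube has modulus $\omega$.

Each part of block $i$ contributes $i^{-1}\min\{\lambda,\lambda^{-1/2}\}$ to (6), so that sum tends to zero. Let $n$ run through the reciprocals of the smallest cell lengths of the blocks. Along this subsequence, the cells of the corresponding block satisfy (8), with $\sum a_k^2=i$.

## 3. From deficiency to coupling

The general converse depends on the fluctuation of the logarithm of the posterior mass at the true parameter. Define

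$$\sigma^2(\mathbb E)=\sup_\pi\sum_\vartheta\pi(\vartheta)\operatorname{Var}_\vartheta\big(\log p_X(\vartheta)\big),$$

with the supremum over finitely supported priors.

**THEOREM 3.1.** *For any two experiments with the same parameter set,*

$$\Gamma(\mathbb E,\mathbb F)\le50\,\{(1+\sigma(\mathbb E))\,\Delta(\mathbb E,\mathbb F)\}^{1/2}.$$

Only one of the two experiments enters the factor $1+\sigma$. For white noise this factor is controlled by the estimation risk.

**LEMMA 3.2.** *For every $\Sigma$, $\sigma^2(\mathbb G_n)\le4nr_n^2$.*

For sharpness it suffices to round finitely many coefficients of the white noise.

**PROPOSITION 3.3.** *Let $\Sigma=\Sigma_{\alpha,M,\varepsilon}$ and $m=\lceil n^{1/(2\alpha+1)}\rceil$. For every $0<b\le1$ there is an experiment $\mathbb F_b$ with*

$$\Delta(\mathbb G_n,\mathbb F_b)\le C_1m^{1/2}b^2,\qquad\Gamma(\mathbb G_n,\mathbb F_b)\ge c_1\min\{1,m^{1/2}b\}.$$

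*The constants depend only on $\alpha$, $M$ and $\varepsilon$.*

**PROOF OF THEOREM 1.3.** Theorem 3.1 and Lemma 3.2 give (1). On $\Sigma_{\alpha,M,\varepsilon}$ the roots $f^{1/2}$ are uniformly Hölder of order $\alpha$. Averaging $dy$ over $m$ equal intervals shows that

$$r_n^2\le C(m^{-2\alpha}+m/n)\le Cm/n .$$

Since $\Gamma\le2$, the upper bound in (2) follows. For the lower bound, apply Proposition 3.3 with $b^2=\min\{1,d/(C_1m^{1/2})\}$. □

## 4. Smoothing a symmetric dichotomy

This section treats the experiment in a single cell. Let $\nu$ be a finite symmetric measure on $[-b,b]$ with $\int x^2\,d\nu=1$. Let $\mu$ be the compound Poisson law with Lévy measure $\nu$. Its cumulant function is

$$\kappa(z)=\int(\cosh zx-1)\,\nu(dx).$$

For $0<t\le1/b$ define

$$P_\pm(dx)=e^{\pm tx-\kappa(t)}\mu(dx),\qquad Q_\pm=N(\pm\tau,1),\qquad\tau=(2\kappa(t))^{1/2}.$$

**LEMMA 4.1.** *There are kernels $K$ and $L$ such that, for both signs and an absolute constant $C$,*

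$$H^2(KP_\pm,Q_\pm)+H^2(LQ_\pm,P_\pm)\le Ct^2\min\{1,b^3\}.$$

What matters for Theorem 1.1 is that the exponent of $b$ exceeds 2.

**PROOF.** For complex $z$ with $|z|b\le1$, the power series gives

$$|\kappa(z)-z^2/2|\le b^2|z|^4.\tag{9}$$

For real $z$ in this range, $z^2/2\le\kappa(z)\le z^2$. In particular, $t\le\tau\le2t$ and $\tau-t\le b^2t^3$.

Both $H^2(P_\pm,\mu)$ and $H^2(Q_\pm,N(0,1))$ are at most $t^2$. Constant kernels therefore suffice unless $b$ is below a small absolute constant, which we now assume. Put

$$B=b^{-1/8},\qquad r=b^{7/8},\qquad\eta=b^{3/2}=r^2B^2=b^2B^4 .$$

The pairs $(P_+,P_-)$ and $(Q_+,Q_-)$ both have Hellinger affinity $e^{-\tau^2/2}$. If $t^2>B$, the sign can thus be tested in either experiment with error probabilities at most $e^{-B/2}$. Testing, and then sampling from the indicated law of the other experiment, gives $H^2\le2e^{-B/2}\le Ct^2b^3$. So assume $t^2\le B$.

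Let $S\sim\mu$ and $Z\sim N(0,1)$ be independent, and set $Y=S+rZ$. Let $p$ be the density of $Y$, which is positive and symmetric. Let $T$ be the increasing bijection of the line for which $T(Y)\sim N(0,1)$. We take $K$ to be the conditional law of $T(Y)$ given $S$, and $L$ the conditional law of $S$ given $T(Y)$.

*Step 1: a local limit estimate.* We claim that $\rho=p/\varphi$ satisfies

$$|\rho(y)-1|+|\rho'(y)|\le C\eta,\qquad|y|\le4B.\tag{10}$$

Write $Ee^{zY}=\exp\{z^2/2+R(z)\}$, where $R(z)=\kappa(z)-z^2/2+r^2z^2/2$. Fourier inversion for $p$ and $p'$ along the line $\operatorname{Re}z=y$ gives

$$\rho(y)=\int\varphi(v)e^{R(y+iv)}\,dv,\qquad\rho'(y)=-i\int v\,\varphi(v)e^{R(y+iv)}\,dv.$$

For $|v|\le B$, (9) gives $|R(y+iv)|\le C\eta$. This range contributes $1+O(\eta)$ to the first integral and $O(\eta)$ to the second. For every $v$,

$$|\varphi(v)e^{R(y+iv)}|\le\exp\Big\{R(y)-\int\cosh(yx)(1-\cos vx)\,\nu(dx)-\frac{r^2v^2}2\Big\}.$$

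The integral in the exponent is nonnegative, and it is at least $v^2/3$ when $|v|\le1/b$. Since $r/b=B$, the range $|v|>B$ contributes at most

$$Ce^{-B^2/3}+Cr^{-2}e^{-B^2/2}\le C\eta$$

to either integral. This proves (10).

*Step 2: the quantile transformation.* The exponential Markov inequality gives

$$P(Y>y)\le e^{-y^2/2+R(y)}\le Ce^{-y^2/2},\qquad0\le y\le4B.\tag{11}$$

Integrating $p=\rho\varphi$ up to $4B$ by (10), and using (11) beyond that point, we obtain

$$P(Y>y)=(1+O(\eta))(1-\Phi(y)),\qquad0\le y\le B.$$

The left side equals $1-\Phi(T(y))$. The hazard rate $\varphi/(1-\Phi)$ is bounded below on $[0,\infty)$, and $T$ is odd. Hence

$$|T(y)-y|\le C\eta,\qquad|y|\le B.\tag{12}$$

*Step 3: comparison of likelihoods.* By symmetry it suffices to treat the plus sign. Consider the following positive variables, each of mean one:

$$A=e^{tS-\kappa(t)},\qquad U=e^{tY-\kappa(t)-r^2t^2/2},\qquad V=E(A\mid Y),\qquad G=e^{\tau T(Y)-\tau^2/2}.$$

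We have $E(U\mid S)=A$. Completing the square in the Gaussian convolution gives

$$V=U\,e^{r^2t^2}\,\frac{p(Y+r^2t)}{p(Y)}.$$

By (10), $|(\log p)'|\le CB$ on $[-2B,2B]$. On the event $|Y|\le B$ it follows, using (12) and $\tau^2/2=\kappa(t)$, that

$$|\log(V/U)|\le r^2t^2+Cr^2tB\le Ct\eta,$$

$$|\log(G/U)|\le C\tau\eta+(\tau-t)B+r^2t^2/2\le Ct\eta.$$

Since $t\eta\le1$ and $EU=1$, this event contributes at most $Ct^2\eta^2$ to each of $E(\sqrt V-\sqrt U)^2$ and $E(\sqrt G-\sqrt U)^2$.

On the complementary event we must retain the factor $t^2$, because $t$ may be arbitrarily small. Let $\xi$ be the logarithm of $A$, $U$ or $G$. The variables $S$, $Y$ and $T(Y)$ have uniformly bounded eighth moments, and $8tb\le1$. Hence $\|\xi\|_8\le C(t+t^2)$ and $\|e^\xi\|_8\le e^{Ct^2}$. From $|e^\xi-1|\le|\xi|(1+e^\xi)$ we get

$$\|D-1\|_4\le Cte^{Ct^2},\qquad D=A,U,G.$$

Jensen's inequality extends this bound to $D=V$. By the Cauchy–Schwarz inequality, (11) and $t^2\le B$,

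$$E(\sqrt D-1)^2\mathbf 1\{|Y|>B\}\le\|D-1\|_4^2\,P(|Y|>B)^{1/2}\le Ct^2e^{CB-B^2/4}\le Ct^2\eta^2 .$$

Combining the two events gives

$$E(\sqrt V-\sqrt G)^2+E(\sqrt U-\sqrt G)^2\le Ct^2b^3.\tag{13}$$

*Step 4: the two kernels.* Relative to the law of $T(Y)$, the measures $KP_+$ and $Q_+$ have densities $E(A\mid T(Y))=V$ and $G$. Their squared Hellinger distance is the first term of (13).

Relative to $\mu$, the measures $LQ_+$ and $P_+$ have densities $E(G\mid S)$ and $E(U\mid S)$. Conditioning contracts the Hellinger distance, so their squared distance is at most the second term of (13). □

## 5. The experiments on a cube

Put

$$u_k=\operatorname{artanh}(a_k\psi_k),\qquad v_k=\tfrac12\{(1+a_k\psi_k)^{1/2}-(1-a_k\psi_k)^{1/2}\}.$$

Then $f_s^{1/2}=g+\sum s_kv_k$, where $g$ does not depend on $s$. On $D_k$, the function $g$ is even about the midpoint and $v_k$ is odd. In $\mathbb G_n$, the variables

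$$Y_k=2n^{1/2}\|v_k\|_2^{-1}\int v_k\,dy\tag{14}$$

are therefore jointly sufficient and independent, with laws $N(s_k\tau_k,1)$, where

$$\tau_k^2=4n\|v_k\|_2^2=2n\int_{D_k}\{1-(1-a_k^2\psi_k^2)^{1/2}\}.\tag{15}$$

In particular,

$$\lambda_ka_k^2/3\le\tau_k^2\le2\lambda_ka_k^2.\tag{16}$$

**PROOF OF PROPOSITION 2.3.** On $D_k$ take the reference intensity $n(1-a_k^2\psi_k^2)^{1/2}$. The ratio of $nf_s$ to this intensity is $e^{s_ku_k}$. Define

$$t_k^2=n\int_{D_k}u_k^2(1-a_k^2\psi_k^2)^{1/2},\qquad S_k=t_k^{-1}\sum_xu_k(x),$$

where the sum is over the points of the Poisson process. The $S_k$ are independent and jointly sufficient.

Under the reference intensity, $S_k$ is compound Poisson. Its Lévy measure is symmetric, has second moment one, and is supported in $[-b_k,b_k]$, where $b_k=t_k^{-1}\operatorname{artanh}a_k$. With absolute constants,

$$t_kb_k\le1,\qquad t_k^2\asymp\lambda_ka_k^2,\qquad b_k\asymp\lambda_k^{-1/2}.$$

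Under $f_s$, the law of $S_k$ is the exponential tilt of its reference law by $s_kt_k$. Since $\cosh u_k=(1-a_k^2\psi_k^2)^{-1/2}$, the reference cumulant function at $t_k$ equals $\tau_k^2/2$, by (15).

Thus $S_k$ and $Y_k$ generate exactly the two dichotomies of Lemma 4.1. Apply its kernels independently in all cells. In either direction, and for every $s$, the squared Hellinger error is at most $C\sum_kt_k^2\min\{1,b_k^3\}$. This is (6). □

**PROOF OF PROPOSITION 2.4.** Under $\pi_n$ both posteriors are product measures on the signs indexed by $I_n$. The log-odds for $s_k=1$ are

$$L_k=2\sum_{i=1}^nu_k(X_i)\quad\text{in }\mathbb E_n,\qquad L_k'=2\tau_kY_k\quad\text{in }\mathbb G_n .$$

Put $h_k=2\operatorname{artanh}a_k\in[2a_k,3a_k]$ and $A_n=\sum_{I_n}a_k^2$. Assign cell $k$ the weight $a_k^2$.

Call a cell *hit* if some $X_i$ falls on one of its ramps. If it is not hit, then $L_k\in h_k\mathbb Z$. The probability of a hit is at most $\frac32\lambda_kw_k$. By (8) and Markov's inequality, the hit cells have total weight at most $A_n/12$, with probability tending to one.

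Call a cell *good* if

$$|L_k'|\le10\qquad\text{and}\qquad\operatorname{dist}(L_k',h_k\mathbb Z)\ge h_k/24 .$$

By (8) and (16), $a_k^2/3\le\tau_k^2\le2$. Hence $E(L_k')^2\le24$ and $P(|L_k'|>10)\le\frac14$. Given $s_k$, the density $\phi_k$ of $L_k'$ is normal with standard deviation $2\tau_k$. By unimodality,

$$\sum_{j\in\mathbb Z}\phi_k(x+jh_k)\le h_k^{-1}+\max\phi_k\le3h_k^{-1}.$$

So the second requirement also fails with probability at most $\frac14$.

The cells are thus good independently, each with probability at least $\frac12$. The total weight of the good cells has mean at least $A_n/2$ and variance at most $A_n$. It exceeds $A_n/3$ with probability tending to one.

Each of these two conclusions concerns only one marginal law. Under any coupling, therefore, the cells that are good and not hit have total weight at least $A_n/4$, with probability tending to one uniformly over couplings.

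In such a cell, $|L_k-L_k'|\ge a_k/12$ and $|L_k'|\le10$. The two posterior probabilities of $s_k=1$ then differ by at least $ca_k$, so the two posterior laws of $s_k$ have Hellinger affinity at most $1-ca_k^2$. Affinities multiply over coordinates. Hence the full posteriors have affinity at most $e^{-cA_n}$, and distance at least $2-2e^{-cA_n}$. □

**PROOF OF PROPOSITION 3.3.** Divide $[0,1]$ into $m$ equal cells, with $w_k=1$ and $a_k=c_0m^{-\alpha}$. For small $c_0$, this cube lies in $\Sigma_{\alpha,M,\varepsilon}$. By (16), the common value $\tau$ of the $\tau_k$ lies in $[c,1]$.

For every $f$ in the Hölder ball, the variables (14) are independent normal variables of variance one. They are also independent of the component of the observation orthogonal to $v_1,\dots,v_m$. Let $\mathbb F_b$ retain that component and round each $Y_k$ to the nearest point of $b\mathbb Z$. Then $\delta(\mathbb G_n,\mathbb F_b)=0$.

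For the reverse direction, add to each rounded value independent noise with the triangular density on $[-b,b]$. This is the linear interpolation of binned data, used for instance by Carter (2002). If $Y_k$ has mean $\theta$, the resulting density $p_\theta$ interpolates linearly the averages of $\varphi(\cdot-\theta)$ over the rounding intervals. Taylor's formula gives

$$|p_\theta(y)-\varphi(y-\theta)|\le Cb^2\sup_{|z|\le2}|\varphi''(y-\theta+z)|.$$

Squaring, dividing by $\varphi(y-\theta)$ and integrating shows that the squared Hellinger error is at most $Cb^4$, uniformly in $\theta$. Summation over $k$ gives $\Delta(\mathbb G_n,\mathbb F_b)\le Cm^{1/2}b^2$.

Now let $\pi$ be uniform on the cube. The orthogonal component carries no information about the signs, and both posteriors are products. In $\mathbb G_n$ the log-odds are $2\tau Y_k$. In $\mathbb F_b$, the $j$th rounding interval yields log-odds $2\tau y_j$ for some fixed $y_j$ in its closure, by the mean value theorem.

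Let $\mathcal T$ be the set of points in $[-2,2]$ at distance at least $b/8$ from every $y_j$. Its Lebesgue measure is at least $4-(4/b+3)b/4\ge2$. Thus $N=\#\{k:Y_k\in\mathcal T\}$ satisfies $EN\ge cm$. When $Y_k\in\mathcal T$, the posterior probability of $s_k=1$ differs by at least $cb$ from every value possible in $\mathbb F_b$.

Theorem 1 of Kontorovich (2024) states that, for laws on finite sets and an absolute $c>0$,

$$\Big\|\bigotimes_kP_k-\bigotimes_kQ_k\Big\|\ge c\min\Big\{1,\Big(\sum_k\|P_k-Q_k\|^2\Big)^{1/2}\Big\}.$$

Since $N\le m$, it follows that

$$\mathcal W_\pi(\mathbb G_n,\mathbb F_b)\ge cE\min\{1,bN^{1/2}\}\ge c\,\frac{EN}{m}\min\{1,bm^{1/2}\}.$$

Now apply (3). □

## 6. Fluctuations of the posterior

To prove Theorem 3.1 we compare the experiments through a strictly convex functional of the posterior. As in the integral representations of divergences [see Liese and Vajda (2006)], the functional is an average of optimal payoffs in bounded decision problems. We concentrate its curvature where the posterior mass of the true parameter is likely to lie.

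**PROOF OF THEOREM 3.1.** Assume $\bar\sigma=1+\sigma(\mathbb E)$ is finite, and let $\eta>\Delta(\mathbb E,\mathbb F)$. Choose kernels with $\|KP_\vartheta-Q_\vartheta\|\le\eta$ and $\|LQ_\vartheta-P_\vartheta\|\le\eta$ for all $\vartheta$. Then

$$\|LKP_\vartheta-P_\vartheta\|\le2\eta.\tag{17}$$

Fix a finitely supported prior $\pi$. Let $X$ be the observation in $\mathbb E$ and draw $Y$ from $K(X,\cdot)$. Put $p=p_X$ and $q=E(p\mid Y)$. By the triangle inequality and (3),

$$\mathcal W_\pi(\mathbb E,\mathbb F)\le E\|p-q\|+3\eta.\tag{18}$$

Given prices $\gamma_\vartheta>0$, consider the problem of choosing a subset $A$ of the support of $\pi$, with payoff

$$\mathbf 1\{\vartheta\in A\}-\sum_{\vartheta'\in A}\gamma_{\vartheta'} .$$

The optimal rule based on $X$ is $A=\{\vartheta:p(\vartheta)>\gamma_\vartheta\}$. Its total price is at most one, so its payoff lies in $[-1,1]$. Apply this rule to an observation drawn from $L(Y,\cdot)$. By (17) the expected payoff falls by at most $2\eta$, and it cannot exceed the optimal payoff based on $Y$. Hence

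$$E\sum_\vartheta(p(\vartheta)-\gamma_\vartheta)_+-E\sum_\vartheta(q(\vartheta)-\gamma_\vartheta)_+\le2\eta.\tag{19}$$

Let $c_\vartheta=E_\vartheta\log p(\vartheta)$, which is finite because $x\log x$ is bounded on $[0,1]$. Define a probability density and convex functions by

$$\chi(u)=\frac1{2\bar\sigma}\Big(1+\frac{|u|}{\bar\sigma}\Big)^{-2},\qquad\Psi_\vartheta(x)=\int(x-e^{u+c_\vartheta})_+\,\chi(u)\,du .$$

Then $0\le\Psi_\vartheta'\le1$ and $\Psi_\vartheta''(x)=\chi(\log x-c_\vartheta)/x$. Put

$$D_\vartheta(x,y)=\Psi_\vartheta(x)-\Psi_\vartheta(y)-\Psi_\vartheta'(y)(x-y)\ge0.$$

Integrate (19), with $\gamma_\vartheta=e^{u+c_\vartheta}$, against $\chi(u)\,du$. Since $E(p\mid Y)=q$, we obtain

$$E\sum_\vartheta D_\vartheta(p(\vartheta),q(\vartheta))\le2\eta.\tag{20}$$

As $\bar\sigma\ge1$, the density $\chi$ changes by at most a factor 4 over an interval of length $\log2$. For $x>y\ge0$ it follows that

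$$D_\vartheta(x,y)\ge\int_{(x+y)/2}^x(x-z)\Psi_\vartheta''(z)\,dz\ge\frac{(x-y)^2}{32x}\,\chi(\log x-c_\vartheta).\tag{21}$$

Moreover, with terms having $p(\vartheta)=0$ omitted,

$$E\sum_\vartheta\frac{p(\vartheta)}{\chi(\log p(\vartheta)-c_\vartheta)}=2\bar\sigma\sum_\vartheta\pi(\vartheta)E_\vartheta\Big(1+\frac{|\log p(\vartheta)-c_\vartheta|}{\bar\sigma}\Big)^2\le8\bar\sigma.\tag{22}$$

The Cauchy–Schwarz inequality and (20)–(22) give

$$E\|p-q\|=2E\sum_\vartheta(p(\vartheta)-q(\vartheta))_+\le2(64\eta\cdot8\bar\sigma)^{1/2}=32(2\bar\sigma\eta)^{1/2}.$$

Insert this in (18), take the supremum over $\pi$, and let $\eta\downarrow\Delta$. Since $\Delta\le2$, we obtain $\Gamma\le \mathcal W\le35(2\bar\sigma\Delta)^{1/2}\le50(\bar\sigma\Delta)^{1/2}$. □

The use of the Poincaré inequality in the next proof follows Polyanskiy and Verdú (2014).

**PROOF OF LEMMA 3.2.** For a finitely supported prior, $\mathbb G_n$ reduces by sufficiency to a finite-dimensional observation $Y\sim N(\vartheta,I)$, where $\vartheta=2n^{1/2}f^{1/2}$. The gradient of $y\mapsto\log p_y(\vartheta)$ is $\vartheta-\bar\vartheta(y)$, where $\bar\vartheta$ is the posterior mean. The Gaussian Poincaré inequality gives

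$$\sum_\vartheta\pi(\vartheta)\operatorname{Var}_\vartheta(\log p_Y(\vartheta))\le\sum_\vartheta\pi(\vartheta)E_\vartheta\|\vartheta-\bar\vartheta(Y)\|_2^2 .$$

The right side is a Bayes risk, so it is at most the minimax risk $4nr_n^2$. □

## 7. Versions and posterior distributions

**PROOF OF PROPOSITION 2.1.** Take versions on a common space, put $d=\sup_\vartheta\|P^*_\vartheta-Q^*_\vartheta\|$, and fix $\pi$. Let $\bar p$ and $\bar q$ be densities of the two mixtures with respect to one measure, and let $p$ and $q$ be the posteriors. Then

$$\int|\bar p-\bar q|\le\int\|\bar pp-\bar qq\|\le d.$$

Put $h=\min(\bar p,\bar q)$ and $O=\sum_\vartheta\min\{p(\vartheta),q(\vartheta)\}$. Couple the two posterior laws by using the same sample point on the common mass $h$, and arbitrarily on the remainder. This gives

$$\mathcal W_\pi\le\int h\|p-q\|+\int|\bar p-\bar q|=2-2\int hO.\tag{23}$$

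Since $h\|p-q\|\le\|\bar pp-\bar qq\|+|\bar p-\bar q|$, we obtain $\mathcal W_\pi\le3d$.

Next, $\sum_\vartheta\min\{\bar pp(\vartheta),\bar qq(\vartheta)\}$ is bounded both by $h$ and by $(\bar p+\bar q)O$, hence by their geometric mean. The Cauchy–Schwarz inequality and (23) yield

$$2-d\le2\int\sum_\vartheta\min\{\bar pp(\vartheta),\bar qq(\vartheta)\}\le2\Big(2\int hO\Big)^{1/2}\le2(2-\mathcal W_\pi)^{1/2}.$$

This proves the lower bound in (3).

The two families in (4) are versions of $\mathbb E$ and $\mathbb F$, so it remains to prove (4). By Borel isomorphism we may take both sample spaces to be compact metric. Let $P$ and $Q$ be dominating probability measures. Identify $K$ with $P(dx)K(x,dy)$, and $L$ with $Q(dy)L(y,dx)$. Each then ranges over a weakly compact convex set of laws with one prescribed marginal. Define

$$F(K,L;\pi)=\sum_\vartheta\pi(\vartheta)\,\|P_\vartheta(dx)K(x,dy)-Q_\vartheta(dy)L(y,dx)\|.$$

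This function is affine in $\pi$ and convex in $(K,L)$. It is also lower semicontinuous in $(K,L)$. Indeed, the norm is a supremum of integrals of continuous functions. Each such integral is continuous in $(K,L)$, as one sees by approximating $dP_\vartheta/dP$ and $dQ_\vartheta/dQ$ in $L_1$ by continuous functions.

Under these conditions the minimax theorem of Fan (1953) gives

$$\min_{K,L}\,\sup_\pi F(K,L;\pi)=\sup_\pi\,\min_{K,L}F(K,L;\pi).$$

For fixed $\pi$, take any joint law of $(X,Y)$ with marginals $P_\pi$ and $Q_\pi$, and let $K$ and $L$ be its two conditional distributions. Relative to this joint law, the measures

$$\pi(\vartheta)P_\vartheta(dx)K(x,dy)\qquad\text{and}\qquad\pi(\vartheta)Q_\vartheta(dy)L(y,dx)$$

have densities $p_x(\vartheta)$ and $q_y(\vartheta)$. Thus $F(K,L;\pi)=E\|p_X-q_Y\|$. The right side of the minimax identity is therefore at most $\mathcal W$, which proves (4). □
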